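\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}

\title{A Direct NP-Hardness Proof for Rank-One Nonnegative\\
Matrix Factorization in the Component-Wise L1 Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-one nonnegative matrix factorization in the component-wise L1 norm
(L1-NMF) seeks nonnegative vectors $w$ and $h$ that minimize
$\|X-wh^\top\|_1$. Seraghiti, Dubrulle, Vandaele and Gillis showed that it
is NP-hard, even for binary $X$. Their proof is the last link of a chain
from \textsc{Max-Cut} that passes through two other matrix problems and a
theorem on rounding real factors to signs. We replace this chain by one
elementary reduction from \textsc{Independent Set}. The factors are never
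rounded: the independent set consists of the vertices at which the block
sums of $h$ have a strict local maximum. Separately, we give a short
self-contained proof of the equivalence that these authors state together
with their hardness result.
\end{abstract}

\section{Introduction}

For a matrix $X\in\mathbb{R}_+^{m\times n}$, rank-one L1-NMF is the problem
\begin{equation}\label{eq:nmf}
\min_{w\in\mathbb{R}^m_+,\ h\in\mathbb{R}^n_+}\ \|X-wh^\top\|_1,
\qquad\text{where}\quad \|A\|_1=\sum_{i,j}|A_{ij}|.
\end{equation}
Its least squares counterpart is solved by a pair of leading singular
vectors. In contrast, Seraghiti, Dubrulle, Vandaele and
Gillis~\cite[Section~3]{SDVG} proved that~\eqref{eq:nmf} is NP-hard for
$X\in\{0,1\}^{m\times n}$. The obstacle to such a result is that the
variables are continuous. Indeed, \cite{SDVG} exhibits a binary matrix for
which no optimal solution is binary.

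\paragraph{Outline and Contributions}
Section~\ref{sec:previous} describes the existing proof and the ideas that
we borrow. The two sections after it are independent of each other.
\begin{enumerate}
\item Section~\ref{sec:hard} proves that~\eqref{eq:nmf} is NP-hard for
binary input (Theorem~\ref{th:main}). The only result it quotes is the
NP-hardness of \textsc{Independent Set}, and it needs one lemma, which is
an application of the Cauchy--Schwarz inequality.
\item The theorem of~\cite{SDVG} also asserts that a particular reduction
from the unconstrained problem is correct. Our hardness proof does not need
this assertion. To cover their whole statement, we prove it from first
principles in Section~\ref{sec:signs}.
\end{enumerate}

\section{Hardness of L1-NMF: previous works}\label{sec:previous}

The only earlier proof that we know of has three steps.
\begin{enumerate}
\item[(a)] Gillis and Vavasis~\cite[Section~3]{GV} reduce \textsc{Max-Cut}
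to maximizing $u^\top Mv$ over sign vectors $u,v$, where $M$ is a sign
matrix built with Hadamard blocks.
\item[(b)] They show that, for a sign matrix $M$, the minimum of
$\|M-uv^\top\|_1$ over real vectors is attained at sign
vectors~\cite[Section~4]{GV}. The argument groups the entries of an optimal
pair by magnitude, and compares two rescalings of these groups. With~(a),
it shows that unconstrained low-rank matrix approximation in the L1 norm
(L1-LRMA) is NP-hard in rank one.
\item[(c)] Seraghiti et al.~\cite{SDVG} reduce L1-LRMA to L1-NMF by turning
each sign into a $2\times2$ permutation matrix. This uses~(b) a second time.
\end{enumerate}
Our proof is a single reduction of about the length of~(a), with no
counterpart of (b) or~(c).

The construction combines two known ideas for \emph{discrete} problems.
Tan~\cite[Lemma~4]{Tan} reduced \textsc{Clique} to a weighted biclique
problem by giving weight $1$ to the diagonal, $-1$ to incompatible pairs of
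vertices, and $0$ to the other pairs; he then simulated the zero weights by
random blocks. Hadamard blocks simulate zero weights deterministically, as
in the works of Roth and Viswanathan~\cite{RV}, Feige~\cite{Feige}, Gillis
and Vavasis~\cite{GV}, and Dan et al.~\cite{Dan}. Our contribution is to
show that both ideas apply directly to arbitrary nonnegative real factors
in the L1 norm.

\section{NP-hardness of rank-one L1-NMF}\label{sec:hard}

We work with the following decision problems; the second is the one
considered in~\cite{SDVG}.

\begin{mdframed}
\noindent\emph{Problem} \textsc{Independent Set}

\noindent Input: a simple graph $G$ on $\{1,\dots,N\}$ and an integer
$1\le k<N$.

\noindent Question: does $G$ have $k$ pairwise nonadjacent vertices?
\end{mdframed}

\begin{mdframed}
\noindent\emph{Problem} L1-NMF

\noindent Input: $X\in\{0,1\}^{m\times n}$ and a positive integer $T$.

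\noindent Question: is $\|X-wh^\top\|_1\le T$ for some real vectors
$w,h\ge0$?
\end{mdframed}

The first problem is \textsc{Clique} in the complement graph, so it is
NP-hard~\cite{Karp}; the excluded values of $k$ are trivial.

Let $e$ and $J$ denote all-ones vectors and matrices. For a binary matrix
$B$ and vectors $x,y\ge0$, define the \emph{gain} of $xy^\top$ over the
zero approximation as
\[
g(B;x,y)=\|B\|_1-\|B-xy^\top\|_1 .
\]
It is a sum over the entries of $B$, so we may also speak of the gain of a
row, a column or a block. An entry $b\in\{0,1\}$ approximated by $z\ge0$
gains
\begin{equation}\label{eq:entry}
b-|b-z|\ \le\ \min\{1,\ (2b-1)z\},
\end{equation}
with equality if $b=0$ or $z\le1$.

For $p$ a power of two, let $S=S_p$ be Sylvester's Hadamard matrix, given by
\[
S_1=(1),\qquad S_{2p}=\begin{pmatrix}S_p&S_p\\ S_p&-S_p\end{pmatrix}.
\]
By induction, $S^\top S=pI$ and $e^\top Se=p$. The binary matrix
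$R=(J+S)/2$ is almost neutral: approximating it by $J$ loses nothing, and
no nonnegative rank-one matrix gains more than $o(p^2)$.

\begin{lemma}\label{lem:neutral}
We have $g(R;e,e)\ge0$, and $g(R;x,y)\le3p^{5/3}$ for all
$x,y\in\mathbb{R}^p_+$.
\end{lemma}

\begin{proof}
The equality case of~\eqref{eq:entry} gives $g(R;e,e)=e^\top Se=p$.

The upper bound is clear if $y=0$. Otherwise, rescale $x$ and $y$, keeping
$xy^\top$ fixed, so that $\|y\|_1=p$. If $x_i>2$, then row $i$ has error at
least $x_ip-p>p$. Its gain is then negative, and setting $x_i=0$ increases
$g$. We may therefore assume that all $x_i\le2$, so that
$\|x\|_2\le2\sqrt p$.

At most $p^{2/3}$ entries of $y$ exceed $p^{1/3}$. Set them to zero and
call the result $y'$. Then $\|y'\|_2^2\le p^{1/3}\|y\|_1=p^{4/3}$. Each of
the affected columns had gain at most $p$ and now has gain zero.
By~\eqref{eq:entry} and the Cauchy--Schwarz inequality,
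\[
g(R;x,y)-p^{5/3}\ \le\ g(R;x,y')\ \le\ x^\top Sy'
\ \le\ \|x\|_2\,\sqrt p\,\|y'\|_2\ \le\ 2p^{5/3}. \qedhere
\]
\end{proof}

From $(G,k)$, we build $(X,T)$ as follows:
\begin{itemize}
\item $p$ is the smallest power of two larger than $27N^6$, so that
$3N^2p^{5/3}<p^2$;
\item $X\in\{0,1\}^{Np\times Np}$ consists of the $p\times p$ blocks
\[
X^{(i,j)}=
\begin{cases}
J, & \text{if } i=j,\\
0, & \text{if $i$ and $j$ are adjacent},\\
R, & \text{otherwise};
\end{cases}
\]
\item $T=\|X\|_1-kp^2$.
\end{itemize}
This takes polynomial time because $p\le54N^6$. The diagonal blocks show
that $T\ge(N-k)p^2>0$.

\begin{theorem}\label{th:main}
The pair $(X,T)$ is a yes-instance of L1-NMF if and only if $G$ has an
independent set of size $k$. Consequently, rank-one L1-NMF is NP-hard, even
for binary matrices.
\end{theorem}

\begin{proof}
Split $w$ and $h$ into blocks $w_1,\dots,w_N$ and $h_1,\dots,h_N$ of length
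$p$, and let $g_{ij}=g(X^{(i,j)};w_i,h_j)$. The condition
$\|X-wh^\top\|_1\le T$ is equivalent to
\begin{equation}\label{eq:target}
\sum_{i,j}g_{ij}\ \ge\ kp^2 .
\end{equation}

\noindent\textbf{The \textit{if} part.}
Let $U$ be an independent set of size $k$. Take $w_i=h_i=e$ for $i\in U$,
and $w_i=h_i=0$ otherwise. The $k$ diagonal blocks indexed by $U$ gain
$p^2$ each. The other blocks in $U\times U$ gain $g(R;e,e)\ge0$, and all
remaining blocks gain zero. Thus~\eqref{eq:target} holds.

\medskip
\noindent\textbf{The \textit{only if} part.}
Let $w,h\ge0$ satisfy~\eqref{eq:target}. Write $j\sim i$ for adjacency, and
let
\[
U=\{\,i \ :\ \|h_i\|_1>\|h_j\|_1 \text{ for all } j\sim i\,\}.
\]
This set is independent, since two adjacent vertices cannot each have a
larger value than the other. For every vertex $i$,
\eqref{eq:entry} gives
\[
g_{ii}+\sum_{j\sim i}g_{ij}\ \le\
\min\bigl\{p^2,\ \|w_i\|_1\|h_i\|_1\bigr\}
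-\|w_i\|_1\sum_{j\sim i}\|h_j\|_1 .
\]
The right-hand side is always at most $p^2$. If $i\notin U$, it is at most
zero, because some neighbor $j$ has $\|h_j\|_1\ge\|h_i\|_1$. The blocks not
counted in these $N$ inequalities are at most $N^2$ copies of $R$. By
Lemma~\ref{lem:neutral},
\[
kp^2\ \le\ \sum_{i,j}g_{ij}\ \le\ |U|\,p^2+3N^2p^{5/3}\ <\ (|U|+1)\,p^2 .
\]
Hence $|U|\ge k$.
\end{proof}

The factors in the \textit{if} part are binary. Moreover, since $X\ge0$,
replacing real factors by their absolute values never increases the error.
The same instances therefore also give the known NP-hardness of the
rank-one problem with binary factors~\cite{GV,Dan} and with unconstrained
real factors~\cite{GV}.

\section{Equivalence with L1-LRMA on sign matrices}\label{sec:signs}

The hardness proof is complete. We now turn to the other assertion in the
theorem of~\cite{SDVG}, which concerns the following problem.

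\begin{mdframed}
\noindent\emph{Problem} L1-LRMA

\noindent Input: $M\in\{\pm1\}^{s\times t}$ and a positive integer $D$.

\noindent Question: is $\|M-uv^\top\|_1\le D$ for some real vectors $u,v$?
\end{mdframed}

The difficult part of that assertion is step~(b) of
Section~\ref{sec:previous}, which is quoted in~\cite{SDVG} from~\cite{GV}.
We prove it by a random choice of signs. The process $Z$ below is the
classical random telegraph signal, run in logarithmic time.

\begin{lemma}[Gillis and Vavasis]\label{lem:signs}
For all $M\in\{\pm1\}^{s\times t}$, $u\in\mathbb{R}^s$ and
$v\in\mathbb{R}^t$, there are $\xi\in\{\pm1\}^s$ and $\eta\in\{\pm1\}^t$
with $\|M-\xi\eta^\top\|_1\le\|M-uv^\top\|_1$.
\end{lemma}

\begin{proof}
There are finitely many pairs $(\xi,\eta)$, so by continuity we may assume
that $u$ and $v$ have no zero entries. Let $\tau_1<\dots<\tau_L$ be the
distinct values among the numbers $|u_i|$ and $1/|v_j|$. Take independent
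random signs $\varepsilon_1,\dots,\varepsilon_{L-1}$ with
$\mathbb{E}\,\varepsilon_l=\tau_l/\tau_{l+1}$, and put
$Z(\tau_l)=\varepsilon_1\cdots\varepsilon_{l-1}$. By telescoping,
$\mathbb{E}[Z(\tau_a)Z(\tau_b)]=\tau_a/\tau_b$ for $a\le b$. Define
\[
\xi_i=\sign(u_i)\,Z(|u_i|),\qquad \eta_j=\sign(v_j)\,Z(1/|v_j|).
\]
Fix $(i,j)$ and let $z=M_{ij}u_iv_j$. The mean of $M_{ij}\xi_i\eta_j$ is
$z$ if $|z|\le1$, and $1/z$ otherwise. Therefore
\[
\mathbb{E}\,|M_{ij}-\xi_i\eta_j|
=1-\mathbb{E}[M_{ij}\xi_i\eta_j]
=\frac{|1-z|}{\max\{1,|z|\}}
\le|1-z|=|M_{ij}-u_iv_j| .
\]
Sum over $(i,j)$ and choose an outcome whose error is at most the mean.
\end{proof}

Following~\cite{SDVG}, let $X_M\in\{0,1\}^{2s\times2t}$ be obtained from
$M$ by replacing each $1$ with
$\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ and each $-1$
with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The maps
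between factors and the inequality~\eqref{eq:block} below are also theirs;
we only shorten the verification.

\begin{theorem}[Seraghiti et al.]
The answer to L1-NMF on $(X_M,\,st+D)$ is yes if and only if the answer to
L1-LRMA on $(M,D)$ is yes.
\end{theorem}

\begin{proof}
Split $w$ and $h$ into blocks $w_i$ and $h_j$ of length two, and let
$E_{ij}$ be the L1 error on block $(i,j)$ of $X_M$.

\medskip
\noindent\textbf{The \textit{if} part.}
By Lemma~\ref{lem:signs}, there are sign vectors with
$\|M-\xi\eta^\top\|_1\le D$. Take $w_i=\frac12(1+\xi_i,1-\xi_i)^\top$ and
$h_j=\frac12(1+\eta_j,1-\eta_j)^\top$. The only nonzero entry of
$w_ih_j^\top$ is a $1$, and it meets a $1$ of $X_M$ exactly when
$\xi_i\eta_j=M_{ij}$. Thus $E_{ij}=1+|M_{ij}-\xi_i\eta_j|$, and the total
error is at most $st+D$.

\medskip
\noindent\textbf{The \textit{only if} part.}
Let $w,h\ge0$ have error at most $st+D$. For $w_i=(a,a')^\top$ and
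$h_j=(b,b')^\top$, set $u_i=a-a'$ and $v_j=b-b'$. It suffices to show that
\begin{equation}\label{eq:block}
E_{ij}\ \ge\ 1+|M_{ij}-u_iv_j|,
\end{equation}
since summing then gives $\|M-uv^\top\|_1\le D$. Exchanging $b$ and $b'$
while negating $M_{ij}$ changes neither side, so assume $M_{ij}=1$. With
$z=u_iv_j$, the right-hand side is $\max\{2-z,z\}$, and
\[
E_{ij}=|1-ab|+|1-a'b'|+ab'+a'b .
\]
Dropping the absolute values gives $E_{ij}\ge2-z$. The bound $E_{ij}\ge z$
is clear if $z\le0$. If $z>0$, we may assume by symmetry that $a>a'$ and
$b>b'$, and then $E_{ij}\ge ab-a'b'\ge(a-a')b\ge z$.
\end{proof}

\section{Conclusion}

Rank-one L1-NMF of a binary matrix encodes \textsc{Independent Set}
directly. An all-ones block rewards each chosen vertex, a zero block
cancels the reward of the lighter endpoint of each edge, and the Hadamard
blocks are together worth less than one vertex. These estimates hold for
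all nonnegative factors, so the hardness proof needs no information on the
structure of optimal solutions.

\end{document}
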